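\documentclass[letterpaper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\hatA}{\widehat{A}}
\newcommand{\hatB}{\widehat{B}}
\newcommand{\hatC}{\widehat{C}}
\newcommand{\hatE}{\widehat{E}}
\newcommand{\hatH}{\widehat{H}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A short proof of the linear error bound for Loewner models learned from noisy frequency-response data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
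Drma\v{c} and Peherstorfer showed that sufficiently small relative Gaussian noise in frequency-response data changes the transfer function of a Loewner model, with high probability, by at most a constant times the standard deviation. This work gives a short, self-contained proof of their theorem. The key observation is that a diagonal scaling by the noise itself removes all noise from the input and output matrices, so that only one perturbed matrix remains to be estimated. The resulting constant is explicit, independent of the noise level, and at most half of the original one. A separate compactness argument shows that the smallness condition can be dropped if no explicit constant is required.
\end{abstract}

\noindent\textbf{\textsf{Keywords:}} Loewner rational interpolation; noisy data; perturbation bounds; model reduction

\section{Introduction}
The Loewner approach of Antoulas and collaborators \cite{AA86,MA07} turns samples of a transfer function into a dynamical-system model by arranging their divided differences in two matrices. Measured samples contain noise, which raises the question of how much of that noise reaches the model. Drma\v{c} and Peherstorfer \cite[Theorem~1]{DP} gave an answer for relative Gaussian noise. If the standard deviation $\sigma$ is below an explicit threshold, then the transfer function of a model of order $n$ changes at a point $s$ by at most $C_s\sigma$, with probability at least $1-4\exp(-n/2)$. This work gives a simpler proof of that theorem for the whole range of $\sigma$, with a smaller constant and a smaller failure probability.

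Several other works study noise in the Loewner approach. The works \cite{LIA10,KG22} examine its effect in numerical experiments. The work \cite{EI19} describes the sensitivity of the poles of Loewner models with pseudospectra, and the authors of \cite{ZGA21} derive pole sensitivities from a factorization of the Loewner pencil. Experiments with the closely related multipoint Pad\'e approximants are reported in \cite{DM26}. For the probabilistic bound on the transfer function, the only earlier proof that we know is the one in \cite{DP}. It treats the pencil, the input matrix, and the output matrix as three perturbed quantities and controls them with a Gaussian concentration inequality. It then splits the error into two terms. One is bounded with a perturbation theorem for linear systems \cite[Theorem~7.2]{Higham}, and the other with a Neumann expansion of the noisy resolvent.

The contribution of this work is the observation that two of the three perturbations cancel exactly. Relative noise multiplies the input and output matrices by diagonal matrices, and these factors can be moved into the pencil without changing the transfer function. The error is then a single term, which is bounded with a union bound and the triangle inequality. The splitting of the pencil that we use is taken from \cite[Section~3.3]{DP}. The invariance of transfer functions under scaling is standard, and \cite[Section~3.5]{DP} discusses it for the noiseless model. Writing relative errors as multiplicative perturbations is familiar from relative perturbation theory; see, e.g., \cite{EI95}. The step added here is to scale the noisy model by its own noise.

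\section{Loewner models from noiseless and from noisy data}
This section fixes the setting and the notation, which are those of \cite{DP}.

\subsection{Loewner models}
Let $H$ be the transfer function of a linear time-invariant system with one input and one output. Let $\{\mu_1,\dots,\mu_n\}$ and $\{\gamma_1,\dots,\gamma_n\}$ be disjoint sets of complex points that are not poles of $H$. The Loewner model consists of $\hatE,\hatA\in\mathbb{C}^{n\times n}$, $\hatB\in\mathbb{C}^{n\times 1}$, and $\hatC\in\mathbb{C}^{1\times n}$ with entries
\begin{equation}
\hatE_{ij}=\frac{H(\mu_i)-H(\gamma_j)}{\gamma_j-\mu_i}\,,\quad
\hatA_{ij}=\frac{\mu_iH(\mu_i)-\gamma_jH(\gamma_j)}{\gamma_j-\mu_i}\,,\quad
\hatB_i=H(\mu_i)\,,\quad \hatC_j=H(\gamma_j)\,.
\label{eq:Model}
\end{equation}
Thus $-\hatE$ is the Loewner matrix and $-\hatA$ is the shifted Loewner matrix. We write $G=s\hatE-\hatA$ and denote by $\Omega$ the set of $s\in\mathbb{C}$ for which $G$ is nonsingular. On $\Omega$, the model has the transfer function $\hatH(s)=\hatC G^{-1}\hatB$.

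\subsection{Noisy Loewner models}
Let $\epsilon_1,\dots,\epsilon_n,\eta_1,\dots,\eta_n$ be complex random variables whose $4n$ real and imaginary parts are independent and standard normal. At noise level $\sigma>0$, the measured values are
\[
H(\mu_i)(1+\sigma\epsilon_i)\,,\qquad H(\gamma_j)(1+\sigma\eta_j)\,,\qquad i,j=1,\dots,n\,.
\]
Using them in \eqref{eq:Model} in place of $H(\mu_i)$ and $H(\gamma_j)$ gives the matrices $\tE,\tA,\tB,\tC$ and the transfer function $\tH(s)=\tC(s\tE-\tA)^{-1}\tB$.

\section{Bounding the error of noisy Loewner models}
We first move all noise into one matrix and then estimate that matrix. Sections~\ref{sec:Structure} and~\ref{sec:Bound} contain the complete proof of the main result, Theorem~\ref{thm:Main}.

\subsection{Scaling the noise out of the input and output matrices}
\label{sec:Structure}
As in \cite[Section~3.3]{DP}, define the $n\times n$ matrices\footnote{We follow the entrywise formula that precedes equation (5) of \cite{DP}. Some denominators displayed in that equation have misprinted indices.}
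\[
(F_E)_{ij}=H(\mu_i)\,\frac{s-\mu_i}{\gamma_j-\mu_i}\,,\qquad
(F_A)_{ij}=H(\gamma_j)\,\frac{\gamma_j-s}{\gamma_j-\mu_i}\,.
\]
By \eqref{eq:Model}, we have $G=F_E+F_A$. The noise multiplies row $i$ of $F_E$ and of $\hatB$ by $1+\sigma\epsilon_i$, and column $j$ of $F_A$ and of $\hatC$ by $1+\sigma\eta_j$. With $P=\diag(1+\sigma\epsilon_i)$ and $Q=\diag(1+\sigma\eta_j)$, this reads
\begin{equation}
s\tE-\tA=PF_E+F_AQ\,,\qquad \tB=P\hatB\,,\qquad \tC=\hatC Q\,.
\label{eq:Structure}
\end{equation}
If $P$ and $Q$ are nonsingular, then
\[
s\tE-\tA=PMQ\qquad\text{with}\qquad M=F_EQ^{-1}+P^{-1}F_A\,.
\]
If $M$ is nonsingular as well, then so is $s\tE-\tA$, and the outer factors cancel:
\begin{equation}
\tH(s)=\hatC Q\,(PMQ)^{-1}P\hatB=\hatC M^{-1}\hatB\,.
\label{eq:Key}
\end{equation}
Hence $\tH(s)$ is obtained from $\hatH(s)=\hatC G^{-1}\hatB$ by replacing $G$ with $M$ and changing nothing else.

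\subsection{The linear error bound}
\label{sec:Bound}
With $\kappa_2(G)=\|G\|_2\|G^{-1}\|_2$, the assumption of \cite[Theorem~1]{DP} is that $s\in\Omega$ and
\begin{equation}
0<\sigma<\frac{1}{\kappa_2(G)}\min\left\{\frac{\|G\|_2}{4\sqrt{n}\,(\|F_E\|_2+\|F_A\|_2)},\ \frac{\|\hatB\|_2}{4\sqrt{n}\,\|\hatB\|_\infty}\right\}.
\label{eq:Cond}
\end{equation}
We need only the first entry of the minimum, which gives $\sigma\nu<1$ for
\[
\nu=4\sqrt{n}\,(\|F_E\|_2+\|F_A\|_2)\,\|G^{-1}\|_2\,.
\]
The following statement therefore contains \cite[Theorem~1]{DP}.

\begin{theorem}
\label{thm:Main}
Let $s\in\Omega$ and $0<\sigma\le 1/\nu$. With probability at least $1-2\exp(-n/2)$, the matrix $s\tE-\tA$ is nonsingular and
\begin{equation}
|\tH(s)-\hatH(s)|\le C_s\,\sigma\,,\qquad\text{where}\quad C_s=\nu\,\|\hatC\|_2\,\|G^{-1}\hatB\|_2\,.
\label{eq:Bound}
\end{equation}
\end{theorem}

\begin{proof}
Let $z$ stand for any of the $2n$ variables $\epsilon_i,\eta_j$. In polar coordinates, $\Prob(|z|>r)=\int_r^\infty te^{-t^2/2}\,dt=e^{-r^2/2}$. Thus all $2n$ variables satisfy $|z|\le\frac43\sqrt{n}$, except with probability at most $2ne^{-8n/9}\le 2e^{-n/2}$, where we used $\ln n\le n/e\le 7n/18$. Assume from now on that they do.

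Because $G=F_E+F_A$, we have $\nu\ge4\sqrt{n}$ and so $|\sigma z|\le 1/3$. Hence $P$ and $Q$ are nonsingular, and the entries of the diagonal matrices $I-P^{-1}$ and $I-Q^{-1}$ are bounded by $|\sigma z|/|1+\sigma z|\le\frac32|\sigma z|\le 2\sqrt{n}\,\sigma$. It follows that
\[
K=G^{-1}(G-M)=G^{-1}\big(F_E(I-Q^{-1})+(I-P^{-1})F_A\big)
\qquad\text{satisfies}\qquad
\|K\|_2\le\frac{\sigma\nu}{2}\le\frac12\,.
\]
Therefore $M=G(I-K)$ is nonsingular. The vector $v=M^{-1}\hatB$ satisfies $v=G^{-1}\hatB+Kv$, which gives $\|v\|_2\le2\|G^{-1}\hatB\|_2$. Now \eqref{eq:Key} applies and yields
\[
|\tH(s)-\hatH(s)|=|\hatC Kv|\le\sigma\nu\,\|\hatC\|_2\,\|G^{-1}\hatB\|_2\,.\qedhere
\]
\end{proof}

The relative error bound of \cite[Corollary~1]{DP}, including its geometric form, needs no further estimate.

\begin{corollary}
\label{cor:Relative}
In the setting of Theorem~\ref{thm:Main}, suppose that $\hatH(s)\neq0$, and let $\vartheta_s$ be the angle between $\hatC^*$ and $G^{-1}\hatB$. Then, with probability at least $1-2\exp(-n/2)$,
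\[
\frac{|\tH(s)-\hatH(s)|}{|\hatH(s)|}\le\frac{\nu}{|\cos\vartheta_s|}\,\sigma\,.
\]
\end{corollary}

\begin{proof}
Divide \eqref{eq:Bound} by $|\hatH(s)|=\|\hatC\|_2\|G^{-1}\hatB\|_2|\cos\vartheta_s|$.
\end{proof}

\subsection{Remarks on Theorem~\ref{thm:Main}}
We close with four remarks. First, the shorter proof loses nothing in the constant. In the present notation, the explicit estimate \cite[equation~(27)]{DP} is
\[
|\tH(s)-\hatH(s)|\le\frac{2C_s+4\sqrt{n}\,(1+4\sqrt{n}\,\sigma)\,\|\hatC\|_\infty\|\hatB\|_2\|G^{-1}\|_2}{1-\sigma\nu}\;\sigma\,.
\]
The right-hand side is at least twice that of \eqref{eq:Bound}. Its denominator also tends to zero as $\sigma$ approaches $1/\nu$, whereas \eqref{eq:Bound} holds with one constant on the whole interval $0<\sigma\le1/\nu$.

Second, the second entry of the minimum in \eqref{eq:Cond} is redundant. It is at least $1/(4\sqrt{n})$, while the first entry is at most $1/(4\sqrt{n})$ because $G=F_E+F_A$. Thus \eqref{eq:Cond} says exactly that $0<\sigma<1/\nu$, and the numerical results in \cite[Section~4]{DP} illustrate Theorem~\ref{thm:Main} without change.

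Third, the event in the proof involves neither $s$ nor $\sigma$. On that event, \eqref{eq:Bound} holds simultaneously for all pairs $(s,\sigma)$ that satisfy the assumption of Theorem~\ref{thm:Main}.

Fourth, the experiments in \cite[Section~4.2]{DP} show linear growth of the error also where \eqref{eq:Cond} fails. In fact, the mere existence of a constant requires no condition on $\sigma$. The following proposition shows this with a standard tightness argument. It is independent of Theorem~\ref{thm:Main}, and with $\delta=4\exp(-n/2)$ it gives a second proof of \cite[Theorem~1]{DP}, although without a value for the constant.

\begin{proposition}
\label{prop:All}
For every $s\in\Omega$ and $\delta>0$ there is a constant $C_{s,\delta}>0$ with the following property. For each $\sigma>0$, the matrix $s\tE-\tA$ is almost surely nonsingular, and $|\tH(s)-\hatH(s)|\le C_{s,\delta}\,\sigma$ with probability at least $1-\delta$.
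\end{proposition}

\begin{proof}
Regard $\hatC Q(PF_E+F_AQ)^{-1}P\hatB$ as a function $f$ of the $2n$ diagonal entries of $P$ and $Q$. It is holomorphic and homogeneous of degree one outside the zero set of the homogeneous polynomial $\det(PF_E+F_AQ)$. This polynomial equals $\det G\ne0$ at $\one=(1,\dots,1)$, so its zero set has Lebesgue measure zero in $\mathbb{C}^{2n}$. The vector $Z=(\epsilon_1,\dots,\epsilon_n,\eta_1,\dots,\eta_n)$ has a density. Hence $Z$ almost surely avoids the zero set, and so does $\one+\sigma Z$ for each fixed $\sigma>0$. By \eqref{eq:Structure}, the matrix $s\tE-\tA$ is almost surely nonsingular, and
\[
X_\sigma:=\frac{\tH(s)-\hatH(s)}{\sigma}=\frac{f(\one+\sigma Z)-f(\one)}{\sigma}=f(\sigma^{-1}\one+Z)-\sigma^{-1}f(\one)\,.
\]
If no constant exists, then there are $\sigma_k>0$ with $\Prob(|X_{\sigma_k}|>k)>\delta$ for $k=1,2,\dots$. Pass to a subsequence along which $\sigma_k\to\sigma_*\in[0,\infty]$. Then $X_{\sigma_k}$ almost surely has a finite limit: the directional derivative $f'(\one)Z$ if $\sigma_*=0$, the value $X_{\sigma_*}$ if $0<\sigma_*<\infty$, and $f(Z)$ if $\sigma_*=\infty$. Thus $X_{\sigma_k}/k\to0$ along the subsequence, almost surely and hence in probability, which is a contradiction.
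\end{proof}

\end{document}
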